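\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Coded}{\mathsf{CODE}}
\newcommand{\Uncoded}{\mathsf{ROUTE}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{The Coding Gap for Broadcast Completion Time Is $\Theta(\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source must deliver $k$ packets to all vertices of an undirected $n$-vertex network whose edges move one packet per direction in a round. Emdin, Guerraoui, and Paramonov showed that the worst-case ratio between the optimal completion times of routing and of network coding lies between $3/2$ and $O(\log n)$.

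We prove that this ratio is $\Theta(\log n)$. For every sufficiently large $n$, there is a simple graph with unit capacities and unit delays, and a number of packets, for which every routing scheme is slower than linear coding by a factor of $\Omega(\log n)$. This remains true if the routing scheme may split packets into single bits, and it also determines the gap for multi-source broadcast. The same graphs show that the two logarithmic losses in the tree-packing theorem of Chuzhoy, Parter, and Tan, in diameter and in congestion, cannot both be made sublogarithmic.
\end{abstract}

\section{Introduction}\label{sec:intro}

Network coding allows a vertex to transmit functions of the data it holds~\cite{ACLY00}. For broadcasting an endless stream, this freedom is worth nothing. By Edmonds' theorem on disjoint arborescences~\cite{Edmonds73}, forwarding along spanning trees already attains the minimum cut. Those trees may be very deep, however, so the theorem says little about the time needed to deliver a fixed number of packets. The systematic study of coding gaps for this \emph{completion time} began with Haeupler, Wajc, and Zuzic~\cite{HWZ20}. Broadcast was taken up recently by Emdin, Guerraoui, and Paramonov~\cite{EGP26}.

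\paragraph*{Flows versus trees.}
A coded broadcast meets a deadline as soon as each receiver, considered alone, could be sent $k$ packets by that deadline~\cite{EGP26}. It therefore needs only a large flow along short paths for each receiver, and flows for different receivers never compete. Routing needs more. Each packet reaches the receivers along a spanning tree. All these trees must be shallow, and no edge may lie in too many of them.

\paragraph*{The price of forwarding.}
It is shown in~\cite{EGP26} that the flows can be turned into a routing scheme at a loss of $O(\log n)$ in time. In the other direction, that paper gives a seven-vertex network in which coding takes two rounds and routing takes three. These bounds leave open whether the loss grows with the network at all.
\begin{center}
\emph{Must routing lose a logarithmic factor against coding in broadcast?}
\end{center}
We show that, in the worst case, it must.

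\section{Model and problem}\label{sec:model}

We use the model of~\cite{EGP26}. An instance $\mathcal I=(G,s,k,B)$ specifies a connected undirected graph $G$ on $n$ vertices and a source $s$, which holds $k$ packets of $B\ge\lceil\log_2 n\rceil$ bits each. In every round, each edge can carry $B$ bits in each direction. At the end, every vertex has to output all $k$ packets.

\paragraph*{Schemes.}
Schemes are deterministic and are designed with full knowledge of $G$. In a \emph{coding scheme}, a message may be any function of what its sender knew before the round. In a \emph{routing scheme}, a fixed schedule names one packet for each round and each direction of each edge, and this packet is forwarded if the sender already has it. We also consider \emph{bitwise routing}, where the schedule instead names up to $B$ of the $kB$ input bits. Routing is a special case of bitwise routing.

\paragraph*{Completion time and coding gap.}
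Let $\Coded(\mathcal I)$ and $\Uncoded(\mathcal I)$ be the least numbers of rounds in which coding and routing, respectively, can solve $\mathcal I$. The \emph{broadcast completion time coding gap} is the supremum of $\Uncoded/\Coded$ over all instances with $n$ vertices.

\paragraph*{Temporal cuts.}
The time-expanded network $G^{[T]}$ has vertices $(v,t)$ for $0\le t\le T$. It has a unit-capacity arc $(u,t)\to(v,t+1)$ for each direction of each edge $uv$, and infinite-capacity arcs $(v,t)\to(v,t+1)$. Let $C_T(s,v)$ be the maximum flow value, equivalently the minimum cut capacity, from $(s,0)$ to $(v,T)$. Put
\[
\tau(\mathcal I)=\min\{T: C_T(s,v)\ge k\text{ for all }v\ne s\}.
\]
We rely on the following result.

\begin{theorem}[Emdin--Guerraoui--Paramonov~\cite{EGP26}]\label{thm:egp}
Every instance satisfies $\Coded=\tau$, and a linear code attains this time. Every instance satisfies $\Uncoded=O(\tau\log n)$. The bound $O(\log n)$ on the coding gap also holds when the packets start at several sources.
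\end{theorem}

\paragraph*{Notation.}
We write $[K]=\{1,\ldots,K\}$. A \emph{flow} in an undirected graph is a finite family of walks with nonnegative weights, where walks of length zero are allowed. The \emph{load} of an edge is the total weight of its traversals in both directions. The load of a flow is the largest load of an edge. If one flow delivers to each vertex exactly what another flow takes from it, the two can be concatenated, and their edge loads add. All implicit constants are absolute.

\section{Our results}\label{sec:results}

Our main result raises the lower bound on the gap from $3/2$ to $\Omega(\log n)$.

\begin{theorem}[Routing Lower Bound]\label{thm:main}
There is a constant $c>0$ with the following property. For every sufficiently large $n$, there are a connected simple $n$-vertex graph $G$, a source $s$, and an integer $k\le n$ such that, for every $B\ge\lceil\log_2 n\rceil$,
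\[
\Uncoded(G,s,k,B)\ \ge\ c\log n\cdot\Coded(G,s,k,B).
\]
The same lower bound holds for bitwise routing.
\end{theorem}

A single-source instance is also a multi-source instance, so Theorems~\ref{thm:egp} and~\ref{thm:main} determine both gaps.

\begin{theorem}[Tight Coding Gap]\label{thm:gap}
The broadcast completion time coding gap for $n$-vertex graphs is $\Theta(\log n)$, both for one source and for multiple sources.
\end{theorem}

The proof also applies to tree packings. A graph is \emph{$(r,d)$-connected} if any two vertices are joined by $r$ edge-disjoint paths of length at most $d$. Chuzhoy, Parter, and Tan~\cite[Theorem~1.4]{CPT20} showed that such a graph, with $r\le n$, has $r$ spanning trees of diameter $O(d\log n)$ that use each edge $O(\log n)$ times. At least one of these two logarithms is necessary.

\begin{theorem}[Tree Packing Lower Bound]\label{thm:packing}
For every sufficiently large $n$, there are $r\le n$, $d$, and a simple $(r,d)$-connected graph on $n$ vertices with the following property. If $r$ spanning trees have diameter at most $\alpha d$ and use each edge at most $\eta$ times, then $\alpha+\eta=\Omega(\log n)$.
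\end{theorem}

The graphs are obtained by the probabilistic method, and we make no attempt to optimize constants.

\section{Related work}\label{sec:related}

\subsection{Coding gaps.}
Table~\ref{tab:gaps} places our result among the known bounds.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Measure & Problem & Gap LB & Gap UB & References\\
\midrule
Throughput & Broadcast & $1$ & $1$ & \cite{Edmonds73}\\
Completion time & $p$ unit-size unicasts & $\log^{\Omega(1)}p$ & $O(\log^2p)$ & \cite{HWZ20}\\
Completion time & Broadcast & $3/2$ & $O(\log n)$ & \cite{EGP26}\\
Completion time & Broadcast & $\Omega(\log n)$ & $O(\log n)$ & this paper; \cite{EGP26}\\
\bottomrule
\end{tabular}
\caption{Coding gaps in undirected networks.}\label{tab:gaps}
\end{table}

Recent preprints refute the undirected multiple-unicast conjecture~\cite{ZLL26} and obtain a logarithmic throughput gap for that problem~\cite{Unicast26}. They concern many sessions with different receivers. Broadcast has no throughput gap, so any separation for it must come from the deadline.

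\subsection{Shallow trees and integrality gaps.}
Dinitz, Elkin, and Solomon~\cite{DES08} proved that a spanning tree of equally spaced points on a line has logarithmic depth or logarithmic weight relative to the minimum spanning tree. Our Lemma~\ref{lem:tree} is a trade-off of the same shape. Its benchmark is harder to work with, because our graph must also supply every receiver with a large flow along short paths.

The closest constructions come from priority Steiner tree and cost--distance. Chuzhoy, Gupta, Naor, and Sinha~\cite{CGNS08} attach terminals at many scales to shared paths and prove $\Omega(\log\log n)$ hardness. Building on this and on an example in Gupta's notes~\cite{Gupta08}, Gholami and Hajiaghayi~\cite{GH26} obtain an integrality gap for cost--distance that is logarithmic in the number of terminals. We share with these works the idea of making many scales pay for the same edges. The instance of~\cite{GH26} uses unequal demands and connectors of rapidly growing lengths. Here all receivers have one deadline, all edges have unit length, and the bound is in terms of the total number of vertices.

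Our random sets extend the random groups of Halperin, Kortsarz, Krauthgamer, Srinivasan, and Wang~\cite{HKKSW07}. The recursion in Lemma~\ref{lem:hit} adapts Lyons' conductance bound for percolation on trees~\cite{Lyons92}. Repeated edge replacement is a standard device, known as the $\oslash$-product~\cite{LR10}. The registers of Section~\ref{sec:core} imitate the area coordinate of the discrete Heisenberg group. The principle that a curve is nearly straight at most scales is familiar from the work of Jones~\cite{Jones90}. We prove the versions of these ideas that we need.

\section{Techniques overview}\label{sec:overview}

This section is informal. The proofs are in Section~\ref{sec:proofs}.

\paragraph*{The network.}
We start from one edge and, for $L$ levels, replace every edge by a labelled gadget. The labels divide the edges of the resulting graph $H$ into nested \emph{cells}. Each smallest cell receives a \emph{hub}, which is joined to the vertices of the cell by long, wide \emph{spokes}. The gadgets are designed so that a constant fraction of the capacity of $H$ can be directed to any single hub. This makes coding fast.

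\paragraph*{Routing lower bound.}
Consider the tree of one packet. It has two ways to get past a cell. It can use a hub of that cell, which costs a spoke's worth of depth, or it can cross the cell inside $H$, which uses scarce edges. On the way to a typical hub it must get past $\Omega(L)$ cells, at different levels.

The danger is that one long path in $H$ crosses many cells at \emph{every} level, so that the tree pays for it only once. We prevent this with \emph{repetitive} gadgets, in which a path keeps returning to the same few labels. After such a gadget, the path is confined to a small fraction of the cells, and it stays confined at all later levels.

Good repetitive gadgets are large, and we need $n=2^{O(L)}$. We therefore use a gadget of rank $r$ only once in about $2^r$ levels. If its description takes $O(2^{0.95r})$ bits per vertex, the total is $O(L)$ bits. If it confines a path to an $O(2^{-1.04r})$ fraction of the labels, then a path is useful for only $\sum_i i^{-1.04}=O(1)$ levels on average. Both exponents have to be on the correct side of $1$.

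\paragraph*{Sets that short walks miss.}
The gadgets come from a graph with a random set $S$ of density about $1/\Lambda$. The set can send a unit of flow from each of its vertices, yet a walk of length $\Lambda$ rarely meets it. Critical percolation over $h$ scales, as in~\cite{HKKSW07}, gives a meeting probability of order $1/h$. This is just short of what we need.

To do better, we let the walk move in the plane and attach a register to each scale. At any one scale, a flow can change the register quickly by running in circles. A single walk cannot do this at many scales, because it is nearly straight at most of them, and random signs make a straight walk change the register slowly. This brings the meeting probability down to $h^{-7/6+o(1)}$ in a graph of size $2^{O(h\log h)}$.

\section{Main Proofs}\label{sec:proofs}

Sections~\ref{sec:network}--\ref{sec:routing} prove Theorem~\ref{thm:main} from Lemma~\ref{lem:gadget}, which supplies the gadgets. Section~\ref{sec:gadgets} derives that lemma from Lemma~\ref{lem:core}, which is proved in Section~\ref{sec:core}.

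\subsection{The Network}\label{sec:network}

Throughout, $\kappa$ is a sufficiently large absolute integer, determined in Section~\ref{sec:gadgets}.

\begin{definition}[Gadget]\label{def:gadget}
A \emph{gadget} of length $K$ and width $N$ is a multigraph with vertex layers $0,\ldots,K$, ordered from left to right. Layers $0$ and $K$ are single vertices, called the \emph{ends}, and all other vertices are \emph{inner}. Every edge joins two consecutive layers and has a label in $[K]$. We require the following.
\begin{description}
\item[(G1)] Any two consecutive layers are joined by exactly $N$ edges. Each inner vertex has equally many edges to its left and to its right, and this number is between $1$ and $10$.
\item[(G2)] Each label occurs on exactly $N$ edges. At each end, all incident edges have the same label.
\item[(G3)] For every label $t$, there is a flow from the left end that delivers, for each edge labelled $t$, one unit to the left endpoint of that edge. The flow has load at most $\kappa$ and uses no edge labelled $t$.
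\end{description}
A set $U$ of inner vertices is \emph{anchored} if every component of the subgraph induced by $U$ contains a neighbor of an end. The gadget is \emph{$\delta$-repetitive} if it also satisfies the following.
\begin{description}
\item[(G4)] There is a set of at most $\delta K$ \emph{exceptional} labels, including the labels at the ends, such that for every anchored $U$, at most $\delta|U|$ other labels occur on edges incident with $U$.
\end{description}
\end{definition}

The \emph{guard} is the path with three edges, labelled $1,2,3$ from left to right. It is a $1$-repetitive gadget of width one, with all labels exceptional.

\begin{lemma}[Small repetitive gadgets]\label{lem:gadget}
There is a constant $C_0$ such that, for every integer $r\ge1$, there is a $C_02^{-1.04r}$-repetitive gadget $F^{(r)}$ with $\log_2|E(F^{(r)})|\le C_02^{0.95r}$.
\end{lemma}

Fix an odd integer $L$. For odd $a\in[L]$, let $F_a$ be the guard. For even $a\in[L]$, let $F_a=F^{(r)}$, where $2^r$ is the largest power of two dividing $a$. Let $K_a$ and $N_a$ be the length and width of $F_a$, and put
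\[
D_a=K_1\cdots K_a,\qquad W_a=N_1\cdots N_a,\qquad D=D_L,\qquad W=W_L .
\]

Let $H_0$ be a single edge with left endpoint $s$. Obtain $H_a$ from $H_{a-1}$ by replacing each edge with a copy of $F_a$, identifying the left and right ends of the copy with the left and right endpoints of the edge. Put $H=H_L$. It has $DW$ edges, and it is simple because $F_L$ is the guard.

An edge of $H_a$ is a \emph{level-$a$ edge}. Its \emph{address} $(t_1,\ldots,t_a)$ lists the labels of its ancestors and its own label. A \emph{level-$a$ cell} is the set of all level-$a$ edges with a given address. We write $H[e]$ for the subgraph of $H$ that descends from an edge $e$. Induction on the levels gives three facts.
\begin{description}
\item[(H1)] There are $D_a$ level-$a$ cells, each with $W_a$ edges.
\item[(H2)] Let $e$ be a level-$a$ edge. The graph $H[e]$ meets the rest of $H$ only in the endpoints of $e$, and these are at distance $D/D_a$ in $H[e]$. Sending one unit from left to right on every edge of $H[e]$ gives a flow of value $W/W_a$ between them.
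\item[(H3)] Every vertex of $H_a$ is incident with at most $20$ level-$a$ cells.
\end{description}
For (H3), a vertex has degree at most $20$ when it is created. By (G2), the descendants of one of these edges that touch the vertex all have the same address.

Put $P=|V(H)|\ge4$. To form $G$, add to $H$ one vertex for each level-$L$ cell, called its \emph{hub}. A hub has the address of its cell. Join the hub by a separate \emph{spoke} to each vertex $u$ incident with its cell. A spoke consists of $P-1$ layers of $W$ new vertices each. Consecutive layers are completely joined, the hub is adjacent to the whole first layer, and $u$ is adjacent to the whole last layer. The graph $G$ is simple and connected. The source is $s$, and the number of packets is
\[
k=WP\le|V(G)|.
\]

At most $L/2^r$ levels use $F^{(r)}$, so
\[
\log_2(DW)=\sum_{a=1}^L\log_2|E(F_a)|\le L\log_23+\sum_{r\ge1}\frac{L}{2^r}\,C_02^{0.95r}=O(L).
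\]
Since $P\le2DW$ and there are at most $2DW$ spokes, $|V(G)|\le2^{C_1L}$ for a constant $C_1$. Given a large $n$, take the largest odd $L$ with $2^{C_1L}\le n$, and enlarge the second layer of one spoke until $G$ has exactly $n$ vertices. Then $L=\Omega(\log n)$.

\subsection{Coding Upper Bound}\label{sec:coding}

\begin{lemma}[Short flows]\label{lem:flows}
For every $v\ne s$, the graph $G$ has an $s$--$v$ flow of value $W$ and load at most $\kappa+2$ whose walks have length at most $3P$. Consequently, $\tau\le(\kappa+5)P$.
\end{lemma}

\begin{proof}
Fix the address $(t_1,\ldots,t_L)$ of a hub. We route flow in $L$ stages. After stage $a$, each edge of the cell $(t_1,\ldots,t_a)$ has $W/W_a$ units waiting at its left endpoint. For $a=0$, this means that $W$ units are at $s$.

In stage $a$, consider an edge of the cell $(t_1,\ldots,t_{a-1})$. In the copy of $F_a$ that replaces it, use the flow of (G3) for the label $t_a$, scaled by $W/W_a$. This flow takes $N_aW/W_a=W/W_{a-1}$ units from the left end, as required. Whenever it crosses a level-$a$ edge $e$, carry it through $H[e]$ by a multiple of the flow in (H2), reversed if necessary. The resulting load in $H$ is at most $\kappa$.

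Stage $a$ uses only edges of $H$ whose address first differs from $(t_1,\ldots,t_L)$ in position $a$. Different stages therefore use different edges, and the total load is at most $\kappa$. Erase cycles, so that every walk has fewer than $P$ edges. All $W$ units are now at vertices incident with the chosen cell.

Within a spoke, the hub is joined to any other vertex $v$, including the far endpoint, by $W$ edge-disjoint paths of length at most $P$. If $v$ is in the first layer, take the direct edge and $W-1$ paths of length three. Otherwise, take $W$ disjoint paths through the layers before $v$. So the $W$ units can be moved to the hub with load at most one, and from there to any vertex of its spokes with load at most one. Every vertex of $G$ is a hub or belongs to a spoke, counting far endpoints. This proves the first claim.

Scale the flow by $1/(\kappa+2)$ and launch it at each of the times $0,\ldots,(\kappa+2)P-1$, with no waiting before arrival. Each traversal of an edge contributes to a given arc of the time-expanded network for at most one launch time. All capacities are thus respected, and $WP=k$ units reach $v$ by time $(\kappa+5)P$.
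\end{proof}

\subsection{Routing Lower Bound}\label{sec:routing}

\begin{lemma}[Every tree is deep or heavy]\label{lem:tree}
Every spanning tree $\cT$ of $G$, rooted at $s$, satisfies
\[
\frac{\operatorname{depth}(\cT)}{P}+\frac{|E(\cT)\cap E(H)|}{D}=\Omega(L).
\]
\end{lemma}

A subgraph \emph{crosses} a level-$a$ edge $e$ if it contains a path in $H[e]$ between the endpoints of $e$. A cell is \emph{crossed} if $\cT$ crosses one of its edges. Let $\phi_a$ be the fraction of level-$a$ cells that are crossed. Lemma~\ref{lem:tree} follows at once from the next two lemmas.

\begin{lemma}[Crossing is expensive]\label{lem:expensive}
$\sum_{a=1}^L\phi_a=O\bigl(|E(\cT)\cap E(H)|/D\bigr)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a component of $\cT\cap H$ with at least one edge, and write $|E(\Gamma)|=\ell D$. Let $a_0\ge0$ be the first level at which $\Gamma$ crosses an edge. For $a\ge a_0$, put $U_a=V(\Gamma)\cap V(H_a)$. Let $f_a$ be the fraction of level-$a$ cells that have an edge incident with $U_a$. Every cell crossed by $\Gamma$ is counted by some $f_a$. It suffices to show that $\sum_{a\ge a_0}f_a=O(\ell)$ and then add over the components.

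Split any path of $\Gamma$ between two vertices of $U_a$ at its vertices in $H_a$. Each part crosses a level-$a$ edge, so $U_a$ is connected in $H_a$ by edges that $\Gamma$ crosses. By (H2), there are at most $\ell D_a$ such edges. Since $|U_a|\ge2$, we get
\begin{equation}\label{eq:Ua}
|U_a|\le2\ell D_a .
\end{equation}
By (H3), $f_{a_0}\le40\ell$.

Now let $a>a_0$. The connected set $U_a$ contains a vertex of $H_{a-1}$. Consider the copy of $F_a$ that replaces a level-$(a-1)$ edge $e$. Every component of the inner vertices of this copy that lie in $U_a$ is adjacent to an end that lies in $U_a$. This has two consequences. First, these inner vertices form an anchored set. Second, if an edge of the copy is incident with $U_a$, then $e$ is incident with $U_{a-1}$.

By the second consequence, every cell counted by $f_a$ has its parent cell counted by $f_{a-1}$. Hence $f_a\le f_{a-1}\le40\ell$. Suppose that $F_a$ is $\delta$-repetitive. At most $\delta K_af_{a-1}D_{a-1}$ of the counted cells have an exceptional last label. Applying (G4) in every copy shows that there are at most $\delta|U_a|$ others. By~\eqref{eq:Ua},
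\begin{equation}\label{eq:fa}
f_a\le\delta(f_{a-1}+2\ell)\le42\,\delta\ell .
\end{equation}

For $i\ge2$, one of the levels $a_0+1,\ldots,a_0+i$ is divisible by $2^{\lfloor\log_2i\rfloor}$. Its gadget is $O(i^{-1.04})$-repetitive. As $f_a$ is nonincreasing, \eqref{eq:fa} gives $f_{a_0+i}=O(i^{-1.04}\ell)$ whenever $a_0+i\le L$. These bounds sum to $O(\ell)$.
\end{proof}

\begin{lemma}[Guards must be passed]\label{lem:guards}
$\operatorname{depth}(\cT)/P+\sum_{a=1}^L\phi_a\ge L/6$.
\end{lemma}

\begin{proof}
Let $t=(t_1,\ldots,t_L)$ be an address, and let $\pi$ be the path in $\cT$ from $s$ to its hub. If $\pi$ enters the layers of a spoke, it must traverse the whole spoke and so contains the hub of that spoke. Each hub on $\pi$ is reached through one of its own spokes. Hence $\pi$ contains at most $\operatorname{depth}(\cT)/P$ hubs.

Suppose that $a$ is odd and $t_a=2$. For $j=1,2,3$, let $\mathcal C_j$ be the cell $(t_1,\ldots,t_{a-1},j)$. Say that a hub is \emph{below} $\mathcal C_j$ if its address extends that of $\mathcal C_j$. We claim that at least one of the following holds:
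\begin{itemize}
\item[(i)] $\pi$ contains a hub below $\mathcal C_1$ or $\mathcal C_3$;
\item[(ii)] $\mathcal C_1$ or $\mathcal C_3$ is crossed.
\end{itemize}

Assume that (i) fails. Let $Y$ consist of the graphs $H[e]$ for $e\in\mathcal C_2$, the hubs below $\mathcal C_2$, and their spokes. The path $\pi$ starts outside $Y$ and ends in $Y$. The only vertices of $Y$ with neighbors outside $Y$ are the endpoints of edges of $\mathcal C_2$. So the first vertex $u$ of $\pi$ in $Y$ is an inner vertex of a guard, shared by its middle edge and an edge $e'\in\mathcal C_1\cup\mathcal C_3$.

Follow $\pi$ backwards from $u$. It uses no spoke of a hub below $\mathcal C_1$ or $\mathcal C_3$, so it enters $H[e']$. For the same reason, it can leave $H[e']$ only at the other endpoint of $e'$. It must reach that endpoint, since $s$ is not an interior vertex of $H[e']$. Thus $e'$ is crossed, which proves the claim.

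The hubs given by (i) for different values of $a$ are distinct, because their addresses first differ from $t$ in position $a$. Now choose $t$ uniformly at random. The expected number of odd $a$ with $t_a=2$ is at least $L/6$. For a fixed odd $a$, the probability that $t_a=2$ and (ii) holds is at most $\frac13\phi_aD_a/D_{a-1}=\phi_a$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a correct bitwise routing scheme with $R$ rounds. The schedule does not depend on the input, so every vertex must receive each of the $kB$ input bits. For each bit, give every vertex $v\ne s$ one edge on which $v$ receives that bit in the earliest round. These edges form a spanning tree of depth at most $R$.

An edge lies in at most $2RB$ of these trees, and $H$ has $DW$ edges. Some tree therefore contains at most
\[
\frac{2RB\cdot DW}{kB}=\frac{2RD}{P}
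\]
edges of $H$. Lemma~\ref{lem:tree} gives $3R/P=\Omega(L)$, that is, $R=\Omega(P\log n)$. By Lemma~\ref{lem:flows} and Theorem~\ref{thm:egp}, $\Coded=\tau=O(P)$.
\end{proof}

\subsection{Repetitive Gadgets}\label{sec:gadgets}

\begin{lemma}[A set that short walks miss]\label{lem:core}
For every sufficiently large power of two $q$, there are a graph $X$ of maximum degree at most four, an integer $\Lambda$ with
\[
q^4\le\Lambda\le|V(X)|\le2^{O(q^3\log q)},
\]
a number $\varepsilon=\Theta(q^{-7/2}\sqrt{\log q})$, and a random set $S\subseteq V(X)$ with the following properties.
\begin{itemize}
\item[(a)] Every vertex belongs to $S$ with probability at least $1/(4\Lambda)$.
\item[(b)] For every outcome of $S$, there is a flow of load $O(1)$ in which each vertex of $S$ sends one unit and each vertex of $X$ receives $O(1/\Lambda)$ units.
\item[(c)] Every fixed walk with at most $\Lambda$ steps meets $S$ with probability at most $\varepsilon$.
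\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
For bounded $r$, take the guard and choose $C_0$ large enough. Otherwise, apply Lemma~\ref{lem:core} with $q=2^{\lceil0.3r\rceil}$. Then
\[
q^3\log q=O(2^{0.95r}),\qquad \varepsilon=O(2^{-1.04r}),\qquad \varepsilon\Lambda\ge1 .
\]
It suffices to construct an $O(\varepsilon)$-repetitive gadget with $2^{O(q^3\log q)}$ edges. Put $p=|V(X)|$, $M=8\Lambda p$, and $J=\lceil1/\varepsilon\rceil$.

\emph{Sampling.}
Draw independent copies $S_t$ of $S$ for $t\in\Zb_M$. By (a) and the Chernoff bound, a given vertex lies in fewer than $p$ of them with probability at most $e^{-p/4}$. By (c), a given walk with at most $\Lambda$ steps meets more than $2\varepsilon M$ of them with probability at most $e^{-\varepsilon M/3}\le e^{-8p/3}$. The latter event depends only on the vertex set of the walk, for which there are at most $2^p$ choices. By a union bound, we can fix the sets so that none of these events occurs. For each vertex $v$, choose distinct indices $t_1(v),\ldots,t_p(v)$ of sets containing $v$, and put $t_{p+1}(v)=t_1(v)$.

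\emph{Construction.}
The \emph{skeleton} has \emph{nodes} $(v,i)$ for $v\in V(X)$ and $0\le i\le8\Lambda J$. For $i<8\Lambda J$, five \emph{links} leave $(v,i)$. One goes to $(v',i+1)$ for each neighbor $v'$ of $v$. The remaining ones, of which there is at least one, go to $(v,i+1)$. These links belong to \emph{section} $\lfloor i/(8\Lambda)\rfloor$. By symmetry, five links also enter each node with $i>0$.

Take $M$ disjoint copies of the skeleton, indexed by $\theta\in\Zb_M$. Replace each link by a chain of $p$ double edges. In copy $\theta$, on a link of section $j$ that leaves $(v,i)$, give the two edges of the $l$th double edge the labels
\[
(j,\,t_l(v)+\theta)\quad\text{and}\quad(j,\,t_{l+1}(v)+\theta).
\]
These two labels are different, and no label occurs more than twice on a link.

Add a left end, and join it to each node $(v,0)$ of each copy by a \emph{stub}, which is a chain of $M$ tenfold edges. Join the nodes $(v,8\Lambda J)$ to a right end in the same way. Each of the $2M$ layers of stub edges gets a new label of its own.

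The result has length $K=(J+2)M$ and width $N=10pM$, so it has $2^{O(q^3\log q)}$ edges. Property (G1) is immediate. There are $K$ labels in total. A section consists of $M$ layers of $N$ edges, and the shifts by $\theta$ divide these edges equally among its $M$ labels. This gives (G2).

\emph{Property (G3).}
For a stub label, send one unit from left to right on every edge of every earlier layer. Now consider a label $(j,t)$. Every double edge contains an edge with a different label, so any link can be traversed while avoiding $(j,t)$.

Fix a copy $\theta$. An edge labelled $(j,t)$ lies on a link of section $j$ leaving a node $(v,i)$ with $v\in S_{t-\theta}$. At most ten such edges belong to the links leaving one node. It therefore suffices to deliver the required amount, at most ten, to each such node, and then continue along the links.

For each of the $8\Lambda$ values of $i$ in section $j$, take the flow of (b) for $S_{t-\theta}$. Reverse it, and scale the part belonging to each vertex by the amount required there. Simulate a step from $v$ to $v'$ by the two links
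\[
(v,i)\to(v,i+1)\to(v',i).
\]
Each link simulates at most four edges of $X$, so the load is $O(1)$. These flows need a supply of $O(1/\Lambda)$ at each node $(v,i)$ of the section, which is $O(1)$ in total for each $v$. Bring this supply through the stub of $(v,0)$ and along the nodes $(v,0),(v,1),\ldots$. The total load is bounded by an absolute constant, which we take as $\kappa$.

\emph{Property (G4).}
Declare the $2M\le2\varepsilon K$ stub labels exceptional. Let $U$ be anchored. Remove from $U$ the interior vertices of the stubs, and let $U'$ be a component of what remains. Since $U$ is anchored, $U'$ contains a node whose stub has all its $M-1$ interior vertices in $U$. Different components have different such stubs, so there are at most $|U|/(M-1)$ components.

The nodes of $U'$ are connected by links whose vertices all lie in $U'$. Hence there are $n'\le|U'|/p+1$ of them. Any link with an edge incident with $U'$ has one of its two nodes in $U'$. Add to the nodes of $U'$ their left neighbors in the skeleton. This gives a connected set of at most $6n'$ nodes that contains the left node of every such link. A walk in the skeleton with at most $12n'$ steps visits this whole set. Cut it into $O(|U'|/M+1)$ walks of at most $\Lambda$ steps each.

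The links leaving the nodes of one of these walks belong to at most two sections. After stationary steps are dropped, the walk projects to a walk in $X$, which meets at most $2\varepsilon M$ of the sets $S_t$. These links therefore carry at most $4\varepsilon M$ labels. Summing over the walks and the components, the number of non-exceptional labels incident with $U$ is
\[
O(\varepsilon)\sum_{U'}(|U'|+M)=O(\varepsilon|U|).\qedhere
\]
\end{proof}

\subsection{A Set That Short Walks Miss}\label{sec:core}

It remains to prove Lemma~\ref{lem:core}. Set
\begin{equation}\label{eq:params}
h=q^3,\quad w=q^4,\quad m=qw,\quad Q=w^3,\quad \lambda=\frac{w^2}{16},\quad Z=\frac{\lambda Q}{4w},\quad \Lambda=Q^h,
\end{equation}
and put $u_a=Q^{h-a}$ for $0\le a\le h$. All these numbers are powers of two. Note that $mh=w^2\le Q$. In this section, levels run from $0$ to $h$ and are unrelated to the levels of $H$.

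\subsubsection*{Gains of lattice walks}

Divide $\Zb^2$ into $w\times w$ \emph{tiles} aligned with the origin. Give each tile a sign, periodically with period $Q$ in both coordinates. For $c=(c_1,c_2)$ in a tile of sign $\sigma$, put
\[
A(c)=\sigma\cdot\operatorname{dist}(c_1,w\Zb).
\]
Then $|A(c)|\le w/2$, and $A$ changes by at most one between horizontal neighbors, including across a tile boundary.

The \emph{gain} of an upward step from $c$ to $c+(0,1)$ is $A(c)$. The reverse step has gain $-A(c)$, and horizontal steps have gain zero. The gain of a lattice walk is the sum over its steps. We will use the following estimate:
\begin{equation}\label{eq:area}
\begin{gathered}
\text{a closed walk with $\ell$ steps that stays within horizontal distance $d$}\\
\text{of its start has gain at most $\ell d$ in absolute value.}
\end{gathered}
\end{equation}
To see this, replace each value $A(c)$ by the value in the same row and in the starting column. Each step changes by at most $d$, and the new gain is zero.

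For $c,c'\in\Zb^2$ with $\|c'-c\|_\infty\le m$, put $p_j=c+\lfloor j(c'-c)/m\rfloor$ for $0\le j\le m$, rounding coordinatewise. The \emph{straight walk} from $c$ to $c'$ joins each $p_j$ to $p_{j+1}$ by at most one horizontal step followed by at most one vertical step.

\begin{lemma}[Straight walks gain little]\label{lem:signs}
The signs can be chosen so that every initial part of every straight walk has gain $O(w^2\sqrt{q\log q})$ in absolute value.
\end{lemma}

\begin{proof}
Choose the signs in one period independently and uniformly. A straight walk is monotone in both coordinates and meets at most $2q+1$ tiles. Their signs are independent, since $(q+1)w\le Q$. In the gain of an initial part, each sign has a coefficient of absolute value at most $w\cdot w/2$. By Hoeffding's inequality, the gain exceeds $Cw^2\sqrt{q\log q}$ in absolute value with probability $q^{-\Omega(C^2)}$. Up to periodicity there are only $q^{O(1)}$ initial parts, so a union bound applies when $C$ is a large constant.
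\end{proof}

Fix such signs.

\subsubsection*{The graph and the random set}

A vertex of $X$ is a pair $(z,x)$. It has a \emph{position} $z=(z_1,z_2)\in\{0,\ldots,\Lambda-1\}^2$ and \emph{registers} $x=(x_1,\ldots,x_h)\in(\Zb_Z)^h$. Thus $|V(X)|=(Q^2Z)^h=2^{O(q^3\log q)}$. Write $z^a=\lfloor z/u_a\rfloor$. The \emph{$a$th digit} of $z$ is $z^a\bmod Q$, taken coordinatewise.

Horizontally adjacent positions with equal registers are always joined by an edge. An upward step from $z$ to $z+(0,1)$ \emph{crosses level $a$} if it changes $z^a$. The corresponding edge adds $A(z^a)$ to $x_a$ for every crossed level $a$ and leaves the other registers unchanged. This edge is present exactly when
\begin{equation}\label{eq:slit}
\text{for every crossed level $a<h$, the $(a+1)$st digit of $z_1$ is at least $Q/h$.}
\end{equation}
The graph $X$ has maximum degree at most four and no isolated vertex. Along any walk, $x_a$ changes modulo $Z$ by the gain of the lattice walk traced by $z^a$. Condition~\eqref{eq:slit} prevents a walk from changing a register by means of tiny loops.

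\begin{lemma}[No tiny loops]\label{lem:tiny}
Let $a\in[h]$. Along a walk in $X$ with at most $\max\{1,u_a/h\}$ steps, $z^a$ stays in a $2\times2$ block and uses at most one vertical lattice edge, possibly repeatedly. In particular, the edges traced by $z^a$ form a tree, and along this walk $x_a$ is determined by $z^a$.
\end{lemma}

\begin{proof}
The case $a=h$ is trivial. For $a<h$, each coordinate of $z$ varies by less than $u_a$, so $z^a$ stays in a $2\times2$ block. By~\eqref{eq:slit}, level $a$ can be crossed only where $z_1\bmod u_a\ge u_a/h$. Two such places with different values of $\lfloor z_1/u_a\rfloor$ are more than $u_a/h$ apart.
\end{proof}

A \emph{level-$a$ box} is the set of vertices with given values of $z^a$ and $x_1,\ldots,x_a$. The level-$0$ box is $V(X)$, and level-$h$ boxes are single vertices. A level-$(a-1)$ box has $Q^2Z$ \emph{children} at level $a$. Each child has an \emph{index} $(d,x_a)$, where $d\in\{0,\ldots,Q-1\}^2$ is the $a$th digit.

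Divide $\Zb_Z$ into $Z/\lambda=Q/(4w)$ \emph{windows} of $\lambda$ consecutive residues. Independently for each $a\in[h]$, choose $\xi_a\in\{0,\ldots,w-1\}$, $\eta_a\in\{0,1\}$, and a window $I_a$, all uniformly and independently. The \emph{pattern} of level $a$ is the set of indices
\[
\Pi_a=\{(d,x_a): d_1\equiv\xi_a\ (\mathrm{mod}\ w),\ \ d_2\equiv\eta_a\ (\mathrm{mod}\ 2),\ \ x_a\in I_a\}.
\]
It has $2QZ$ elements and contains any given index with probability $2/Q$. A level-$a$ box is \emph{eligible} if its indices at levels $1,\ldots,a$ all lie in the respective patterns.

Also toss an independent fair coin for every box at every level $0,\ldots,h$. Let $S^+$ be the set of vertices all of whose $h+1$ boxes are eligible and show heads. Each vertex lies in $S^+$ with probability $2^{-h-1}(2/Q)^h=1/(2\Lambda)$.

Call a level-$(a-1)$ box \emph{crowded} if more than $(1+1/h)QZ$ of its children with index in $\Pi_a$ show heads. Put $S=\emptyset$ if some box is crowded, and $S=S^+$ otherwise. By Hoeffding's inequality, a given box is crowded with probability at most $e^{-QZ/h^2}=e^{-q^{22}/64}$. There are $2^{O(q^3\log q)}$ boxes, so for large $q$ the probability that any is crowded is below $1/(4\Lambda)$. This proves~(a).

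Since $(1+1/h)^h<3$, every level-$a$ box $Y$ always satisfies
\begin{equation}\label{eq:mass}
|S\cap Y|\le\mu_a:=3(QZ)^{h-a}=3u_aZ^{h-a}.
\end{equation}

\subsubsection*{The flow}

Fix all the random choices. We first route among the children of one box. Let $\cL$ be the graph on the indices $(d,x_a)$ in which a grid step of $d$ adds its gain to $x_a$. Call an index a \emph{target} of level $a$ if
\[
d_1\ge Q/h,\qquad d_1\not\equiv\xi_a\ (\mathrm{mod}\ 2),\qquad d_2\not\equiv\eta_a\ (\mathrm{mod}\ 2).
\]
No target lies in $\Pi_a$.

\begin{lemma}[Routing inside a box]\label{lem:local}
There is a flow of load $O(1)$ in $\cL$ in which each element of $\Pi_a$ sends one unit, divided equally among all targets.
\end{lemma}

\begin{proof}
We describe a random walk for each element of $\Pi_a$ and weight the walks by their probabilities. The first three phases take place inside the tile of the starting position. Let $\sigma$ be its sign, and use coordinates relative to its corner. The tile has $w/2$ starting positions $(\xi_a,y)$, each with $\lambda$ consecutive register values. Put $i=\lfloor y/4\rfloor<w/4$. Each value of $i$ arises from two starting positions.

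\emph{Phase 1.} Move along row $y$ to column $i$, and then along that column to $(i,i)$. The $\lambda$ walks from one starting position keep distinct, consecutive register values. The load is at most two.

\emph{Phase 2.} Go $j$ times counterclockwise around the square with opposite corners $(i,i)$ and $(i+w/4,i+w/4)$, where $j$ is uniform in $\{0,\ldots,Z/\lambda-1\}$. On this square, $A$ is $\sigma$ times the column number, so one turn gains $\sigma(w/4)^2=\sigma\lambda$. Fix a starting position and an edge of the square. Distinct pairs consisting of an initial register value and a turn number traverse this edge with distinct register values. Squares for different $i$ are edge-disjoint, so the load is at most two. Afterwards, every vertex of $\cL$ at position $(i,i)$ holds $2\lambda/Z=8w/Q$ units.

\emph{Phase 3.} Go $j'$ times counterclockwise around the unit square with lower left corner $(i,i)$, where $j'$ is uniform in $\{0,\ldots,\lambda-1\}$. Each turn gains $\sigma$. These unit squares are edge-disjoint, so the load is at most $\lambda\cdot8w/Q\le1$. Since $j\lambda+j'$ is uniform modulo $Z$, the register of each individual walk is now uniform.

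\emph{Phase 4.} Choose a uniformly random target position. Move along the current row to its column, and then along that column to it. Registers remain uniform. A row contains at most $Q/w$ occupied positions, each holding $8w/Q$ units per register value, so horizontal edges have load at most $8$. In total there are $2Q$ units per register value, divided equally among at least $Q/4$ columns. So vertical edges also have load at most $8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}(b)]
For a level-$a$ box $Y$, let $\hat\nu_Y$ be the uniform distribution on those vertices of $Y$ for which all digits of $z_1$ after the $a$th are at least $Q/h$. If $a=h$, put $\nu_Y=\hat\nu_Y$. If $a<h$, let $\nu_Y$ be the average of $\hat\nu_{Y'}$ over the children $Y'$ whose index is a target of level $a+1$. Equivalently, $\nu_Y$ is $\hat\nu_Y$ with the parities of both coordinates of the $(a+1)$st digit prescribed.

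The distribution $\nu_Y$ is uniform on at least a fraction $\frac14(1-1/h)^h\ge\frac1{16}$ of the $u_a^2Z^{h-a}$ vertices of $Y$. Hence
\begin{equation}\label{eq:density}
\mu_a\nu_Y(v)\le48/u_a\qquad\text{for every vertex }v .
\end{equation}

We route in stages $a=h,\ldots,1$. Before stage $a$, each level-$a$ box $Y'$ holds the mass $|S\cap Y'|\,\nu_{Y'}$. For $a=h$, this is one unit on each vertex of $S$. Stage $a$ works separately in each level-$(a-1)$ box $Y$ that meets $S$, and leaves it holding $|S\cap Y|\,\nu_Y$.

To simulate an edge of $\cL$ from a child $Y'$ to a child $Y''$, move every vertex in the support of $\nu_{Y'}$ straight for $u_a$ steps in the direction of that edge. The move stays in $Y$, so it crosses no level below $a$. By the definition of $\hat\nu_{Y'}$, condition~\eqref{eq:slit} holds throughout. A vertical move crosses level $a$ exactly once and changes $x_a$ as in $\cL$, by the periodicity of $A$. Every move preserves the digits after the $a$th, and shifts the later registers by amounts that depend only on the position. It therefore carries $\nu_{Y'}$ to $\nu_{Y''}$.

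Take the flow of Lemma~\ref{lem:local}, and scale the part sent by each child $Y'$ by $|S\cap Y'|/\mu_a$. This factor is at most one by~\eqref{eq:mass}. Simulate the resulting flow, representing one unit at $Y'$ by the mass $\mu_a\nu_{Y'}$. Straight motion is reversible, so an edge of $X$ is used in a given direction by the moves of at most $u_a$ vertices. By~\eqref{eq:density}, the load is $O(1)$.

Every target child $Y'$ now holds the same multiple of $\nu_{Y'}$. There are at least $Q^2Z/8$ targets, so this multiple is at most $8\mu_{a-1}/(Q^2Z)\le\mu_a$. If $a<h$, we convert $\nu_{Y'}$ into $\hat\nu_{Y'}$ inside each target child. Move half of the mass horizontally by $u_{a+1}$, so that the $(a+1)$st digit of $z_1$ changes within its pair $\{2i,2i+1\}$. Then do the same vertically. Since $Q/h$ is even, the result is $\hat\nu_{Y'}$. As above, the required edges exist and the load is $O(1)$. The box $Y$ now holds $|S\cap Y|\,\nu_Y$, which completes the stage.

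It remains to check that the loads of different stages do not pile up. Every edge used in stage $a$ lies inside an eligible level-$(a-1)$ box. If $a<h$, no such edge lies inside an eligible level-$(a+1)$ box. Indeed, a horizontal simulation move keeps the $(a+1)$st digit of $z_2$, and a vertical one keeps that of $z_1$. In both cases this digit has the wrong parity for $\Pi_{a+1}$. The conversion moves take place inside target children, which are not eligible.

Thus, if $b$ is the largest level at which an edge lies inside an eligible box, only stages $b$ and $b+1$ can use it. The total load is $O(1)$. The final mass is $|S|\,\nu_{V(X)}$, which by~\eqref{eq:mass} and~\eqref{eq:density} is at most $48/\Lambda$ at each vertex.
\end{proof}

\subsubsection*{The meeting probability}

Fix a walk in $X$. By extending it, we may assume that it has exactly $\Lambda$ steps. For $a\in[h]$, let $n_a$ be the number of pairs $(Y,I)$ such that $Y$ is a level-$(a-1)$ box, $I$ is a window, and the walk visits a vertex of $Y$ with $x_a\in I$. Put
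\[
\rho_a=wn_a/Q^a .
\]

\begin{lemma}[Most registers change slowly]\label{lem:slow}
At least $h/2$ levels $a\in[h]$ satisfy $\rho_a=O\bigl(\sqrt{(\log q)/q}\bigr)$.
\end{lemma}

\begin{proof}
For $u$ dividing $\Lambda$, cut the walk into consecutive parts of $u$ steps. The \emph{velocity} of a part is the change in $z$ along it, divided by $u$. Let $\cE(u)\in[0,1]$ be the mean squared Euclidean norm of these velocities.

If $u$ divides $u'$, the velocity of a part of length $u'$ is the average of the velocities of its parts of length $u$. So $\cE(u)-\cE(u')$ is the mean squared difference between the velocity of a short part and that of the long part containing it. In particular, it is nonnegative. Put $\Delta_a=\cE(u_a)-\cE(mu_a)$. Since $mu_a$ divides $u_{a-1}$, we have $\sum_a\Delta_a\le1$. At least $h/2$ levels therefore have $\Delta_a\le2/h$. Fix one of them.

Cut the walk into $Q^a/m$ \emph{pieces} of $mu_a$ steps, and cut each piece into $m$ \emph{stretches} of $u_a$ steps. For a piece whose stretches have velocities $v_1,\ldots,v_m$ with mean $\bar v$, put
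\[
\beta=\sum_{j=1}^m\|v_j-\bar v\|_2\le2m .
\]
By the Cauchy--Schwarz inequality, the average of $\beta$ over the pieces is at most $m\sqrt{\Delta_a}$.

A piece has at most $u_{a-1}/h$ steps. By Lemma~\ref{lem:tiny}, along the piece $z^{a-1}$ takes at most four values and determines $x_1,\ldots,x_{a-1}$. The piece thus visits at most four level-$(a-1)$ boxes.

We next bound the number of windows it visits. Let $c_j$ be the value of $z^a$ after $j$ stretches of the piece, so that $\|c_{j+1}-c_j\|_\infty\le1$. Let $\gamma$ be a lattice walk that joins $c_0,\ldots,c_m$ in order by shortest paths. We compare the trace of $z^a$ first with $\gamma$ and then with a straight walk.

An initial part of a stretch splits into at most $h$ walks to which Lemma~\ref{lem:tiny} applies. The trace of each has the same gain as a path of at most three steps contained in that trace. So the initial part has the same gain as a lattice walk with at most $3h$ steps that stays within $\ell_\infty$-distance one of its start. By~\eqref{eq:area}, this gain differs by $O(h)$ from that of a shortest path with the same endpoints. The latter gain is at most $w/2$ in absolute value. Consequently, up to an error of $O(mh+w)$, the gain of any initial part of the piece equals the gain of $\gamma$ from $c_0$ to some $c_j$.

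Let $p_0,\ldots,p_m$ be the points defining the straight walk from $c_0$ to $c_m$. Put $d=\lceil\beta\rceil+2=O(m)$. By the definition of $\beta$, and allowing for rounding, $\|c_i-p_i\|_\infty\le d$ for all $i$. Join $c_i$ to $p_i$ by a shortest path for every multiple $i$ of $d$ below $j$, and for $i=j$. This gives at most $m/d+1$ closed walks with $O(d)$ steps each. By~\eqref{eq:area}, their gains have total absolute value $O(md)$. The last connecting path has gain at most $dw/2\le md$ in absolute value. So the gain of $\gamma$ up to $c_j$ differs by $O(md)$ from that of the straight walk up to $p_j$.

By Lemma~\ref{lem:signs} and the identity $mh=w^2$, every initial part of the piece therefore has gain $O(w^2\sqrt{q\log q}+m\beta)$ in absolute value. Windows have length $w^2/16$, so the piece visits $O(\sqrt{q\log q}+m\beta/w^2)$ of them. Summing over the pieces gives
\[
\rho_a=\frac wm\cdot O\Bigl(\sqrt{q\log q}+\frac{m^2}{w^2}\sqrt{\Delta_a}\Bigr)
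=\frac1q\cdot O\Bigl(\sqrt{q\log q}+q^2\sqrt{2/q^3}\Bigr)
=O\Bigl(\sqrt{\frac{\log q}{q}}\Bigr).\qedhere
\]
\end{proof}

\begin{lemma}[Conductance bound]\label{lem:hit}
The walk meets $S^+$ with probability at most $8\big/\sum_{a=1}^h\rho_a^{-1}$.
\end{lemma}

\begin{proof}
First fix the patterns. Call a level-$a$ box $Y$ \emph{successful} if the walk visits a vertex of $Y$ whose boxes at levels $a,\ldots,h$ all show heads and whose indices at levels $a+1,\ldots,h$ all lie in the patterns. Define $g(Y)$ by
\[
\Pr[Y\text{ is not successful}]=e^{-g(Y)},
\]
where the probability is over the coins. Then $g(Y)$ depends only on $\Pi_{a+1},\ldots,\Pi_h$. By the independence of the coins, a level-$(a-1)$ box satisfies
\[
g(Y)=\psi\Bigl(\sum_{Y'}g(Y')\Bigr),\qquad\text{where}\quad\psi(y)=-\ln\frac{1+e^{-y}}2,
\]
and the sum is over its children with index in $\Pi_a$. We have $\psi(0)=0$ and $\psi'(y)=1/(1+e^y)$, so $\psi$ is increasing and concave. For $y\ge0$ we have $1+e^y\ge2+y+y^2/8$, and integrating gives
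\begin{equation}\label{eq:psi}
\psi(y)\le\frac{2y}{4+y}.
\end{equation}

Let $\bar g(Y)$ be the expectation of $g(Y)$ over the patterns. Put $\Phi_a=Q^{-a}\sum_Y\bar g(Y)>0$, summing over the level-$a$ boxes. For a level-$(a-1)$ box $Y$ and a window $I$, put
\[
y_{Y,I}=\frac1{2w}\sum_{Y'}\bar g(Y'),
\]
summing over the children of $Y$ with $x_a\in I$. Given $I_a=I$, each of these children has its index in $\Pi_a$ with probability $1/(2w)$, independently of $g(Y')$. Each window is chosen with probability $4w/Q$. Jensen's inequality therefore gives
\[
\bar g(Y)\le\frac{4w}{Q}\sum_I\psi(y_{Y,I}).
\]

Only the $n_a$ visited pairs $(Y,I)$ can have $y_{Y,I}\ne0$. The average of $y_{Y,I}$ over these pairs is $Q^a\Phi_a/(2wn_a)=\Phi_a/(2\rho_a)$. A second use of Jensen's inequality, followed by~\eqref{eq:psi}, yields
\[
\Phi_{a-1}\le4\rho_a\,\psi\Bigl(\frac{\Phi_a}{2\rho_a}\Bigr)\le\frac{\Phi_a}{1+\Phi_a/(8\rho_a)},
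\qquad\text{that is,}\qquad
\frac1{\Phi_{a-1}}\ge\frac1{\Phi_a}+\frac1{8\rho_a}.
\]
Hence $\Phi_0\le8/\sum_a\rho_a^{-1}$. Finally, the walk meets $S^+$ exactly when the level-$0$ box is successful. This has probability $\mathbb E\bigl[1-e^{-g(V(X))}\bigr]\le\Phi_0$.
\end{proof}

\begin{proof}[Completion of the proof of Lemma~\ref{lem:core}]
Since $S\subseteq S^+$, Lemmas~\ref{lem:slow} and~\ref{lem:hit} show that the walk meets $S$ with probability
\[
O\Bigl(\frac1h\sqrt{\frac{\log q}{q}}\Bigr)=O\bigl(q^{-7/2}\sqrt{\log q}\bigr).
\]
This is (c), and (a) and (b) were proved above.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACLY00}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung.
Network information flow.
\emph{IEEE Transactions on Information Theory}, 46(4), 2000.

\bibitem{CGNS08}
J.~Chuzhoy, A.~Gupta, J.~Naor, and A.~Sinha.
On the approximability of some network design problems.
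\emph{ACM Transactions on Algorithms}, 4(2), 2008.

\bibitem{CPT20}
J.~Chuzhoy, M.~Parter, and Z.~Tan.
On packing low-diameter spanning trees.
In \emph{ICALP}, 2020. arXiv:2006.07486.

\bibitem{DES08}
Y.~Dinitz, M.~Elkin, and S.~Solomon.
Shallow, low, and light trees, and tight lower bounds for Euclidean spanners.
arXiv:0801.3581, 2008.

\bibitem{Edmonds73}
J.~Edmonds.
Edge-disjoint branchings.
In \emph{Combinatorial Algorithms}, 1973.

\bibitem{EGP26}
G.~Emdin, R.~Guerraoui, and A.~Paramonov.
On the completion time of broadcast.
arXiv:2611.37489, 2026.

\bibitem{GH26}
I.~Gholami and M.~Hajiaghayi.
Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap.
arXiv:2611.06894, 2026.

\bibitem{Gupta08}
A.~Gupta.
Integrality gap and hardness of priority Steiner tree.
Lecture~13 of \emph{Advanced Approximation Algorithms}, Carnegie Mellon University, 2008.

\bibitem{HWZ20}
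B.~Haeupler, D.~Wajc, and G.~Zuzic.
Network coding gaps for completion times of multiple unicasts.
In \emph{FOCS}, 2020. arXiv:1905.02805.

\bibitem{HKKSW07}
E.~Halperin, G.~Kortsarz, R.~Krauthgamer, A.~Srinivasan, and N.~Wang.
Integrality ratio for group Steiner trees and directed Steiner trees.
\emph{SIAM Journal on Computing}, 36(5), 2007.

\bibitem{Jones90}
P.~W. Jones.
Rectifiable sets and the traveling salesman problem.
\emph{Inventiones Mathematicae}, 102, 1990.

\bibitem{LR10}
J.~R. Lee and P.~Raghavendra.
Coarse differentiation and multi-flows in planar graphs.
\emph{Discrete \& Computational Geometry}, 43(2), 2010.

\bibitem{Lyons92}
R.~Lyons.
Random walks, capacity and percolation on trees.
\emph{Annals of Probability}, 20(4), 1992.

\bibitem{Unicast26}
A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks.
Preprint, arXiv:2612.40124.

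\bibitem{ZLL26}
X.~Zhang, B.~Li, and Z.~Li.
Network coding can beat routing in undirected multiple-unicast networks.
arXiv:2610.09367, 2026.

\end{thebibliography}

\appendix

\section{Tree packings}\label{app:packing}

We use the lemma ``Short paths from the source'' of~\cite{EGP26}. It states that if $u\ne v$, $T\ge1$, and $C_T(u,v)\ge k$, then the graph contains $\lceil k/T\rceil$ edge-disjoint $u$--$v$ paths of length at most $T$.

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Take the $n$-vertex graph $G$ of Section~\ref{sec:network}, and put
\[
d=(2\kappa+10)P,\qquad r=\Bigl\lceil\frac{W}{2\kappa+10}\Bigr\rceil\le n .
\]
Let $u$ and $v$ be distinct vertices. Reverse the flow of Lemma~\ref{lem:flows} for $u$ and concatenate it with the flow for $v$, omitting a part if its vertex is $s$. This gives a $u$--$v$ flow of value $W$ and load at most $2\kappa+4$, whose walks have length at most $6P$. Scale it by $1/(2\kappa+4)$ and launch it at the times $0,\ldots,(2\kappa+4)P-1$. As in Lemma~\ref{lem:flows}, we obtain $C_d(u,v)\ge WP$. By the lemma quoted above, $G$ is $(r,d)$-connected.

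Now consider $r$ spanning trees of diameter at most $\alpha d$ that use each edge at most $\eta$ times. One of them contains at most $\eta DW/r\le(2\kappa+10)\eta D$ edges of $H$. Rooted at $s$, it has depth at most $(2\kappa+10)\alpha P$. Lemma~\ref{lem:tree} gives $\alpha+\eta=\Omega(L)=\Omega(\log n)$.
\end{proof}

\end{document}
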